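# EM-Type Algorithms Are Exact EM Algorithms with $O(p)$ Latent States

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We determine when an iteration for estimating a $p$-dimensional parameter is exactly an EM algorithm whose missing data take finitely many values. An EM iteration increases the likelihood, and its rate matrix is self-adjoint with respect to the observed information, with eigenvalues in $[0,1)$. We prove the converse for smooth iterations that are analytic near their limit and have a nonsingular rate matrix. Near the limit, the least possible number of latent states is exactly $p+1$. On any compact set of initial points attracted to such limits, $3p+12$ states suffice, whatever the likelihood, the sample size and the number of modes. Some iterations need $2p+1$. We also show that each such iteration is, near its limit, the Euclidean proximal point algorithm in an essentially unique analytic parameterization. The results are applied to majorization methods and to the one-step-late algorithm for PET.

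## I. INTRODUCTION

The expectation-maximization (EM) algorithm [6] turns a choice of complete data into an iteration for maximizing a likelihood. Many iterations in use were found without complete data, among them Green's one-step-late (OSL) algorithm [9] and majorization methods [7, 12]. Hero and Fessler [10] studied all of these as *EM-type* algorithms. For exact EM algorithms, even with a stochastic mapping from complete to incomplete data, they verified two properties: the penalized likelihood never decreases, and the rate matrix is a fraction of missing information. This leaves open whether exact EM iterations have any further property, and how much missing data it takes to produce a given iteration.

Meng [14] asked the related question of whether every majorization surrogate comes from missing data. Missing data have been found for particular algorithms, for example in image restoration [8] and Bradley–Terry models [4], but majorization is generally presented as the larger class [15]. Lê [13] showed that finite sample spaces can reproduce the metric and cubic tensor of a compact statistical manifold. These tensors describe a divergence only to third order on the diagonal, and do not determine an iteration. The closest analogues of our results are in continuous time. A vector field with a strict Lyapunov function is a gradient away from its equilibria [2], and a self-adjointness condition decides whether this persists at a nondegenerate equilibrium [3]. There the metric can be chosen point by point. An EM step instead couples the latent distributions at two different parameter values and involves a global maximization.

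Finitely many states cannot reproduce a general surrogate. A Kullback–Leibler divergence on $N$ states is a sum of $N+1$ products $a(s)b(t)$, whereas a surrogate gap such as $(s-t)^2e^{st}$ is not a finite sum of such products. We show that finitely many states can nevertheless reproduce the *iterates* exactly, and that their number need only be linear in $p$.

Theorem 1 treats the final iterations. Any analytic $p$-parameter family with nonsingular information can serve as the missing data, after a reparameterization that is determined by its linear part. The proof follows Poincaré's method for normal forms [1], but here resonances never occur. Theorem 2 passes to arbitrary compact subsets of the basins of attraction, and Theorem 3 shows that its count is optimal up to an asymptotic factor of at most $3/2$.

## II. ITERATIONS AND THEIR COMPLETE DATA

Let $\Theta\subset\mathbb R^p$ be open. Fix the observed data $\mathbf Y=\mathbf y$, and let $\Phi=L-P$ be the log-likelihood minus a penalty. Consider an iteration

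$$\theta^{i+1}=M(\theta^i),\qquad i=0,1,\ldots$$

We assume that $\Phi$ and $M:\Theta\to\Theta$ are smooth ($C^\infty$), and write $Ms$ for $M(s)$.

An *$N$-state model* is a vector $g=(g_1,\ldots,g_N)$ of smooth, strictly positive functions on $\Theta$ with sum one. It defines complete data $\mathbf X=(\mathbf Y,Z)$, where $Z=z$ has conditional probability $g_z(\theta)$. Up to a term depending only on the current iterate $s$, the penalized E-step gives [5, 10]

$$Q(t,s)=\Phi(t)-\mathrm{KL}\big(g(s)\,\|\,g(t)\big),\qquad \mathrm{KL}(a\|b)=\sum_z a_z\ln\frac{a_z}{b_z}.\tag{1}$$

The model may depend on $\mathbf y$. When $\mathbf Y$ is discrete, choosing one model for each $\mathbf y$ gives a single joint distribution for $\mathbf X$.

**Definition 1** *The model $g$ realizes $M$ on $C\subset\Theta$ if, for every $s\in C$, the point $Ms$ is the unique maximizer of $Q(\cdot,s)$ over $\Theta$, and $\nabla_t^2Q(Ms,s)<0$.*

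At a fixed point $\hat\theta$, put $\mathbf H=-\nabla^2\Phi(\hat\theta)$ and let $\mathbf J=\nabla M(\hat\theta)$ be the rate matrix. The following necessary conditions are known [6, 10].

**Lemma 1** *Let $g$ realize $M$ on $C$, and let $G$ be its $N\times p$ Jacobian.*

1. *If $s\in C$ and $Ms\ne s$, then $\Phi(Ms)>\Phi(s)$.*
2. *For $s$ interior to $C$,*
$$-\nabla_t^2Q(Ms,s)\,\nabla M(s)=G(Ms)^T\,\mathrm{diag}_z\big(1/g_z(Ms)\big)\,G(s).\tag{2}$$
3. *At a fixed point $\hat\theta$ interior to $C$ with $\mathbf H>0$, we have $\nabla\Phi(\hat\theta)=0$ and $\mathbf J=(\mathbf H+\mathbf D)^{-1}\mathbf D$, where $\mathbf D$ is the Fisher information of $g$. Hence $\mathbf{HJ}$ is symmetric, the eigenvalues of $\mathbf J$ lie in $[0,1)$, and $\operatorname{rank}\mathbf J\le N-1$.*

*Proof of Lemma 1:*

For item 1, $\Phi(Ms)\ge Q(Ms,s)>Q(s,s)=\Phi(s)$. Item 2 follows by differentiating the stationarity equation

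$$\nabla\Phi(Ms)+\sum_z g_z(s)\nabla\ln g_z(Ms)=0.\tag{3}$$

At $\hat\theta$, the sum in (3) vanishes and (2) reads $(\mathbf H+\mathbf D)\mathbf J=\mathbf D$. Now diagonalize $\mathbf H$ and $\mathbf D$ simultaneously. The rank bound holds because each column of $G$ sums to zero. $\square$

**Definition 2** *A fixed point $\hat\theta$ is admissible if: i) $\Phi$ and $M$ are real analytic near $\hat\theta$; ii) $\nabla\Phi(\hat\theta)=0$ and $\mathbf H>0$; iii) $\mathbf{HJ}$ is symmetric and the eigenvalues of $\mathbf J$ lie in $(0,1)$.*

At an admissible point we define the symmetric positive definite matrix

$$\mathbf D=\mathbf{HJ}(\mathbf I-\mathbf J)^{-1}.$$

By Lemma 1, it is the missing information of every realization.

Zero eigenvalues cannot simply be allowed in Definition 2. If a realized map has $\mathbf J=0$, then $G(\hat\theta)=0$. Thus $\hat\theta$ is a stationary point of every $Q(\cdot,s)$, and local strict concavity forces $M$ to be constant near $\hat\theta$. So Newton's method has no realization near $\hat\theta$ unless it terminates there in one step.

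## III. CONSTRUCTION OF THE MISSING DATA

### III.a: The Final Iterations

In the next theorem, $\kappa$ should be thought of as the Kullback–Leibler divergence of a prescribed $p$-parameter family.

**Theorem 1** *Let $\hat\theta$ be admissible. Assume: i) $\kappa(a,b)$ is non-negative and analytic near $(0,0)\in\mathbb R^p\times\mathbb R^p$, vanishes for $a=b$, and has $\mathbf F=\nabla_b^2\kappa(0,0)>0$; ii) the $p\times p$ matrix $\mathbf V$ satisfies $\mathbf V^T\mathbf{FV}=\mathbf D$. Then there is exactly one analytic germ $\eta$, with $\eta(\hat\theta)=0$ and $\nabla\eta(\hat\theta)=\mathbf V$, such that for $s$ near $\hat\theta$*

$$Ms=\operatorname*{argmax}_t\ \big\{\Phi(t)-\kappa(\eta(s),\eta(t))\big\}.\tag{4}$$

*Here $t$ ranges over a small ball about $\hat\theta$, on which the Hessian of the maximand is uniformly negative definite.*

*Proof of Theorem 1:*

After affine changes of coordinates we may assume that $\hat\theta=0$, $\mathbf D=\mathbf F=\mathbf V=\mathbf I$, and $\mathbf J=(\mathbf I+\mathbf H)^{-1}=\mathrm{diag}(\mu_1,\ldots,\mu_p)$. The maximand has Hessian $-(\mathbf H+\mathbf I)$ at $s=t=0$. So (4) is locally equivalent to

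$$\mathcal E[\eta](s)\overset{\rm def}{=}\nabla\Phi(Ms)-\nabla\eta(Ms)^T\,\nabla_b\kappa\big(\eta(s),\eta(Ms)\big)=0.\tag{5}$$

We first solve (5) in formal power series. Since $\nabla_b\kappa(a,b)=b-a+O(|a|^2+|b|^2)$, the identity map satisfies (5) to first order. If $\eta(s)=s+O(|s|^2)$ and $u$ is a homogeneous polynomial map of degree $k\ge2$, then

$$\mathcal E[\eta+u]=\mathcal E[\eta]+\mathcal Lu+O(|s|^{k+1}),$$

where

$$\mathcal Lu(s)=u(s)-u(\mathbf Js)+[(\nabla u)(\mathbf Js)]^T(\mathbf I-\mathbf J)s.\tag{6}$$

By Lemma 2 (Appendix A), $\mathcal L$ is invertible in every degree $k\ge2$. Thus (5) determines the Taylor coefficients of $\eta$ one degree at a time. This proves uniqueness. It also gives, for each $m\ge2$, a polynomial $\eta_m$ with $\mathcal E[\eta_m]=O(|s|^m)$.

To obtain an analytic solution, fix $\max_i\mu_i<\rho<\nu<1$, and then fix $m$ with

$$2\rho^m+\frac{2\nu^m}{\nu-\rho}<\frac14.$$

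On a complex ball $|s|<r$ of small radius we have $|Ms|\le\rho|s|$. Consider the Banach space of holomorphic maps $u$ on this ball, real for real $s$, with finite norm $\|u\|=\sup|u(s)|/|s|^m$. Using Cauchy's estimate on the ball of radius $(\nu-\rho)|s|$ about $Ms$, we get

$$|u(Ms)|\le\rho^m\|u\|\,|s|^m,\qquad |\nabla u(Ms)|\le\frac{\nu^m}{\nu-\rho}\|u\|\,|s|^{m-1}.\tag{7}$$

Put $\mathcal Tu=u-\mathcal E[\eta_m+u]$. Choose $A$ such that $\|\mathcal T0\|\le A/2$ for all small $r$.

By (5), $\mathcal Tu(s)$ is an analytic function of $s$ and of the three quantities $u(s)$, $u(Ms)$, $\nabla u(Ms)$. For $\|u\|\le A$ and $r\to0$, its derivatives in these three quantities have norms at most $o(1)$, $2$ and $2|s|$, respectively. By (7), $\mathcal T$ is $\frac12$-Lipschitz on $\{\|u\|\le A\}$ when $r$ is small. It therefore maps this set into itself and has a fixed point $u$. Then $\eta=\eta_m+u$ solves (5). $\square$

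**Corollary 1** *Let $\hat\theta$ be admissible, and restrict $\Theta$ to a small ball about $\hat\theta$. The least number of states that realizes $M$ near $\hat\theta$ is exactly $p+1$.*

*Proof:* Apply Theorem 1 to the family of all positive distributions on $p+1$ points. Lemma 1 gives the lower bound. $\square$

### III.b: The Basins of Attraction

Let $\mathcal B$ be the set of initial points whose iterates converge to an admissible fixed point. It is a disjoint union of open basins.

**Theorem 2** *Assume: i) $\Phi$ is bounded above; ii) $\Phi(Ms)>\Phi(s)$ for every $s\in\mathcal B$ with $Ms\neq s$. Then for every compact $C\subset\mathcal B$ there is a model with $3p+12$ states that realizes $M$ on $C$.*

The closure of the forward orbit of $C$ is again a compact subset of $\mathcal B$. So a single model reproduces every sequence of iterates started in $C$. By Lemma 1, assumption ii is necessary. So is condition iii of Definition 2, when $\mathbf H>0$ and $\mathbf J$ is nonsingular.

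The proof uses states of very small probability. A state with probability $\lambda(\theta)$ subtracts from $Q(t,s)$ the non-negative *cost* $\lambda(s)\ln(1/\lambda(t))$. This cost can be large even if $\lambda$ is uniformly small. Seven barrier states will rule out most values of $t$, and $2p+3$ steering states will select $Ms$ from the rest.

*Proof of Theorem 2:*

The set $C$ meets finitely many basins, which we number $1,\ldots,\ell$. Enlarge $C$ to contain a neighborhood of each of their fixed points. Inside these basins choose compact neighborhoods $C_1$ of $C$, $C_2$ of $C_1\cup M(C_1)$, and $C_3$ of $C_2$. We first build the model on $C_3$. It depends on a large parameter $n$, which is chosen last. To converge *smoothly* means to converge uniformly together with each derivative.

**Step 1: Local states.** Work in one basin, with its fixed point at $0$, and write $|x|_{\mathbf D}^2=x^T\mathbf Dx$. Theorem 1, applied to $2\Phi$, gives a $(p+1)$-state model $q^*$ near $0$ for which $Ms$ locally maximizes $\Phi(t)-\frac12\mathrm{KL}(q^*(s)\|q^*(t))$. Its Fisher information $F$ satisfies $F(0)=2\mathbf D$.

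Since $\mathbf J$ is invertible, $M$ has a local inverse $M_{\rm loc}^{-1}$ at $0$. Choose a smooth map $x$ from the basin to $\mathbb R^p$ such that $x(\theta)=M_{\rm loc}^{-1}(M\theta)$ whenever $M\theta$ is near $0$. In particular, $x(\theta)=\theta$ near $0$. Let $\Pi_\varepsilon$ be a smooth radial map that is 1-Lipschitz for $|\cdot|_{\mathbf D}$, is the identity on $\{|x|_{\mathbf D}\le\varepsilon\}$, and takes values in $\{|x|_{\mathbf D}\le2\varepsilon\}$. Doing this in each basin, define

$$q^0=q^*\circ\Pi_\varepsilon\circ x,\qquad Q_0(t,s)=\Phi(t)-\tfrac12\mathrm{KL}\big(q^0(s)\|q^0(t)\big).$$

For small $\varepsilon$ we claim that

$$Q_0(Ms,s)>\Phi(s)\qquad\text{for } s\in C,\ Ms\ne s.\tag{8}$$

In the coordinates used for Theorem 1,

$$\Phi(Ms)-\Phi(s)=\sum_i\frac{1+\mu_i}{2\mu_i}(1-\mu_i)^2s_i^2+O(|s|^3).$$

This is at least $|Ms-s|_{\mathbf D}^2$ on a small neighborhood of $0$ independent of $\varepsilon$. There the term subtracted in $Q_0(Ms,s)$ is at most $\frac34|Ms-s|_{\mathbf D}^2$. On the rest of $C$, the gain in $\Phi$ has a positive minimum, while the subtracted term is $O(\varepsilon^2)$. This proves (8). Fix such an $\varepsilon$.

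Let $B\subset C$ be a union of small closed $|\cdot|_{\mathbf D}$-balls about the fixed points, so that $M(B)\subset\operatorname{int}B$. If the balls are small enough, then $q^0=q^*$ and $F>0$ near $B$, and for some $c>0$

$$Q_0(t,s)\le Q_0(Ms,s)-c|t-Ms|^2\tag{9}$$

whenever $Ms\in B$ and $t\in C_2$ lies in the basin of $s$. Indeed, for such $s$ we have $q^0(s)=q^*(M_{\rm loc}^{-1}Ms)$, so Theorem 1 gives (9) for $t$ in a fixed ball about $0$. For the remaining $t$, assumption ii and compactness bound $\Phi(t)$ by a constant smaller than $\Phi(0)$, whereas $Q_0(Ms,s)\to\Phi(0)$ as $B$ shrinks.

**Step 2: A clock.** Choose a smooth $\zeta$ with values in $[0,1]$, equal to $0$ near $M(B)$ and to $1$ outside $B$. The sum

$$\sigma(\theta)=\sum_{k\ge0}\zeta(M^k\theta)$$

is locally finite on the basins, hence smooth. It equals $\zeta$ on $B$ and is at least $1$ elsewhere. Therefore

$$\sigma(Ms)=\max\{\sigma(s)-1,0\},\tag{10}$$

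a truncated form of Abel's equation [11].

Put $r(s)=\nabla_tQ_0(Ms,s)$. If $\sigma(s)<2$ then $Ms\in B$, so (9) applies and $r(s)=0$. By (8), we can choose $\delta>0$ with

$$Q_0(Ms,s)\ge\Phi(s)+2\delta\qquad\text{for } s\in C,\ \sigma(s)\ge\tfrac32 .$$

Finally, set

$$h=\frac1{p+3/2},\qquad \mathcal N=\{(s,t)\in C_1\times C_2:\ |\sigma(t)-\sigma(Ms)|\le h/16\}.$$

Fix smooth nondecreasing functions $\chi,\chi_1,\chi_2$ that rise from $0$ to $1$ on the intervals $[0,\frac14]$, $[1.4,1.5]$ and $[1.6,1.8]$, respectively.

**Step 3: Barrier states.** Let $a=2\max_{C_2}|\Phi|$. Let $\omega$ be smooth with values in $[0,1]$, equal to $0$ on $C_1\cup M(C_1)$ and to $1$ outside $C_2$. Define six functions:

$$\begin{aligned}
\varphi_j&=\chi(\sigma)\,[2+\cos2\pi(\sigma-j/3)],\qquad j=1,2,3,\\
\varphi_4&=\chi(\sigma)\,[a(\sigma+1)+\Phi],\\
\varphi_\pm&=\pm k(1-\omega)+(\ell+1)\omega\qquad\text{on basin }k.
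\end{aligned}$$

By (10), each satisfies $\varphi(Ms)\le\varphi(s)$ on $C_1$. For a small $\gamma\in(0,1)$, let $v$ range over the six functions $2\varphi/\gamma$ and the function $-0.9\,\sigma$. All seven satisfy

$$v(Ms)-v(s)\le0.9\qquad\text{on }C_1.\tag{11}$$

To each $v$ attach a state of probability $1/E(n+v(\theta))$, where $E$ is the function of Lemma 3 (Appendix B). Call $t$ *blocked from $s$* if $v(t)-v(s)\ge9/8$ for some $v$. By Lemma 3, as $n\to\infty$ the total barrier cost tends uniformly to infinity on blocked pairs. By (11), it tends smoothly to zero on a neighborhood of $\{(s,Ms):s\in C_1\}$.

Suppose that $s\in C$ and $t$ is not blocked from $s$. Then $\varphi(t)<\varphi(s)+\gamma$ for all six functions $\varphi$. The functions $\varphi_\pm$ force $t$ to lie in $C_2$ and in the basin of $s$. We claim that, for $\gamma$ small,

$$\sigma(s)\ge\tfrac32\quad\Longrightarrow\quad(s,t)\in\mathcal N\ \text{ or }\ \Phi(t)\le\Phi(s)+\delta.\tag{12}$$

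The function $-0.9\,\sigma$ gives $\sigma(t)>\sigma(s)-\frac54\ge\frac14$, so $\chi(\sigma)=1$ at both points. The three cosine differences sum to zero and each is less than $\gamma$. Hence each is $O(\gamma)$, and $\sigma(t)-\sigma(s)$ is within $O(\gamma)$ of an integer, which must be at least $-1$. If this integer is $-1$, then $(s,t)\in\mathcal N$. Otherwise $\varphi_4$ gives $\Phi(t)\le\Phi(s)+O(\gamma)$. This proves (12). Fix such a $\gamma$.

**Step 4: Steering states.** Let $e_0,\ldots,e_p$ be the vertices of a regular simplex, with $\sum_ke_k=0$ and $\sum_ke_ke_k^T=\mathbf I$. Choose $A$ so that $A+e_k^Tr\ge1$ on $C_3$ for every $k$. The steering states are designed to produce the function

$$Q_\infty(t,s)=Q_0(t,s)-\frac{\chi_1(\sigma(s))}{R}\sum_{k=0}^p\big(A+e_k^Tr(s)\big)\,e^{Re_k^T(t-Ms)}.$$

Note that $Q_\infty(Ms,s)\ge Q_0(Ms,s)-(p+1)A/R$. For large $R$, we claim that

$$Q_\infty(t,s)\le Q_\infty(Ms,s)-c|t-Ms|^2\tag{13}$$

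for all $s\in C$ and all $t\in C_2$ in the basin of $s$.

If $\sigma(s)<\frac32$, then $r(s)=0$, the sum is minimized at $t=Ms$, and (9) gives (13). Otherwise put $\Delta=t-Ms$ and $x_k=Re_k^T\Delta$. Since $\sum_k(A+e_k^Tr)e_k=r$, the difference $Q_\infty(t,s)-Q_\infty(Ms,s)$ equals

$$\big[Q_0(t,s)-Q_0(Ms,s)-r^T\Delta\big]-\frac1R\sum_k(A+e_k^Tr)(e^{x_k}-1-x_k).$$

The bracket is at most $c_1|\Delta|^2$. Every summand is non-negative, and some $x_k\ge c_2R|\Delta|$. Here $c_1,c_2>0$ do not depend on $R$. So the difference is at most $(c_1-c_2^2R/2)|\Delta|^2$, which proves (13).

By uniform continuity of $\sigma$, there is $d>0$ such that $|t-Ms|\ge d$ on $(C_1\times C_2)\setminus\mathcal N$. Fix $R$ so that (13) holds and

$$(p+1)A/R<\min\{\delta,cd^2\}.\tag{14}$$

We now schedule the states by the clock. Choose a smooth $b\ge0$, supported in $[-h/8,(p+1)h+h/8]$, whose translates by multiples of $(p+1)h$ sum to one. Build $b$ and $\chi_1$ from $e^{-1/x}$ in the usual way, so that all their positive powers are smooth. For $i\in\mathbb Z$ put

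$$\beta_i(x)=\chi_1(x)\,b(x-1-ih),\qquad I_i=\big[(i-\tfrac3{16})h,\ (i+p+\tfrac{19}{16})h\big].$$

Since $1=(p+\frac32)h$, the support of $\beta_i$ lies in $[(i+p+\frac{11}8)h,\ (i+2p+\frac{21}8)h]$. This interval is strictly between $I_i$ and $I_{i+2p+3}$. Also, the sum of the $\beta_i$ over any residue class modulo $p+1$ is $\chi_1$.

Read the index of $e_i$ modulo $p+1$. For each residue $z$ modulo $2p+3$, choose a smooth $\bar e_z:\mathbb R\to\mathbb R^p$ equal to $e_i$ on $I_i$ for all $i\equiv z$. Let $\psi$ be a small smooth vector field, to be determined in Step 5. Define

$$w_i=\frac{A+e_i^T(r-\chi_2(\sigma)\psi)}{R},\qquad u_z(\theta)=\exp\big(R\,\chi(\sigma)\,\bar e_z(\sigma)^T\theta\big),$$

and give steering state $z$ the probability

$$\lambda_z(\theta)=e^{-nu_z(\theta)}+\frac1n\sum_{i\equiv z\ (\mathrm{mod}\ 2p+3)}\beta_i(\sigma(\theta))\,w_i(\theta)\,e^{-Re_i^TM\theta}.$$

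Suppose $(s,t)\in\mathcal N$ and $\beta_i(\sigma(s))\ne0$, with $i\equiv z$. Then $\sigma(t)\in I_i$ and $\sigma(t)>\frac14$. Consequently $\ln(1/\lambda_z(t))=n\,e^{Re_i^Tt}$. The total steering cost on $\mathcal N$ is therefore exactly

$$\chi_1(\sigma(s))\sum_{k=0}^pw_k(s)\,e^{Re_k^T(t-Ms)}+\sum_ze^{-nu_z(s)}\ln\frac1{\lambda_z(t)}.\tag{15}$$

If $\psi\to0$ smoothly as $n\to\infty$, the last sum tends smoothly to zero. To see this, note that each derivative of $\beta_i$ is $O(\beta_i^{1-\epsilon})$ for every $\epsilon\in(0,1)$, because all roots of $\beta_i$ are smooth. The $w_i$ are bounded away from zero, and $\lambda_z\ge e^{-n\max u_z}$. Hence $\ln\lambda_z$ and each of its derivatives are $O(e^{\epsilon n})$ for every $\epsilon>0$. The factor $e^{-nu_z(s)}$ and its derivatives decay exponentially.

**Step 5: Exact stationarity.** Correct the local states by

$$q_z(\theta)=q_z^0(\theta)+2\big(1-\chi_2(\sigma)\big)\,\nabla q_z^*(M\theta)^TF(M\theta)^{-1}\psi(\theta).$$

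The correction is well defined, since $M\theta\in B$ wherever $\chi_2(\sigma)\neq1$, and it sums to zero over $z$. Let $\Lambda$ be the total probability of the barrier and steering states. It tends smoothly to zero. Define $g[\psi]$ to consist of the probabilities $q_z/2$, the barrier states, the steering states, and one further state of probability $\frac12-\Lambda$. The number of states is

$$(p+1)+7+(2p+3)+1=3p+12.$$

For two fields $\psi$ and $\psi'$ we can write

$$\nabla\Phi(Ms)+\sum_zg_z[\psi](s)\,\nabla\ln g_z[\psi'](Ms)=S[\psi'](s)+T[\psi'](s)\,\psi(s),$$

because the left side is affine in $\psi(s)$. The vector $S[\psi'](s)$ and the matrix $T[\psi'](s)$ depend on $\psi'$ only through its values near $Ms$. If $\psi'\to0$ smoothly as $n\to\infty$, then (15) and Step 3 give, smoothly on $C_1$,

$$S[\psi']\to(1-\chi_1(\sigma))\,r=0,\qquad T[\psi']\to(1-\chi_2(\sigma))\mathbf I+\chi_1(\sigma)\chi_2(\sigma)\mathbf I=\mathbf I.$$

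Take a smooth cutoff $\xi$ equal to $1$ on $C$ and supported in the interior of $C_1$. Define

$$\psi^0=0,\qquad\psi^{j+1}=-\xi\,T[\psi^j]^{-1}S[\psi^j].$$

By induction, for each fixed $j$ the field $\psi^j$ is defined for large $n$ and tends smoothly to zero.

If $\sigma(s)<1$, then $\sigma=0$ near $Ms$. There all states other than the local ones have constant probabilities, so $S[0](s)=r(s)=0$ exactly. Thus $\psi^1=\psi^0$ on $\{\sigma<1\}$. By (10) and induction, $\psi^{j+1}=\psi^j$ on $\{\sigma<j+1\}$.

Since $\sigma$ is bounded on $C_1$, the sequence becomes constant after a number of steps independent of $n$. Let $\psi$ be its final value. Then $\psi\to0$ smoothly, and $g=g[\psi]$ satisfies (3) exactly on $C$.

To extend $g$ to $\Theta$, use a cutoff supported in the interior of $C_3$, and equal to $1$ near $C_2$, to interpolate between $g$ and its value at some point of $C_3\setminus C_2$. The state attached to $\varphi_+$ keeps the same constant probability everywhere outside $C_2$. So all points outside $C_2$ remain blocked.

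**Step 6: The global maximum.** All estimates below are uniform in $s\in C$. On a ball of small fixed radius about $Ms$, we have $Q(\cdot,s)\to Q_\infty(\cdot,s)$ in $C^2$. By (13), the Hessian is negative definite on this ball if the radius is small and $n$ is large. By Step 5, $Ms$ is then the unique maximizer on the ball.

For $t$ outside the ball, we use the fact that on $C\times C_2$ the function $Q$ equals $Q_0+o(1)$ minus the non-negative barrier and steering costs. There are four cases.

* If $t$ is blocked, $Q(t,s)$ is at most $\sup\Phi+\ln(3p+12)$ minus the barrier cost. This tends to $-\infty$.
* If $t$ is not blocked and $(s,t)\in\mathcal N$, then $Q(t,s)\le Q_\infty(t,s)+o(1)$ by (15), and (13) applies.
* If $t$ is not blocked, $(s,t)\notin\mathcal N$ and $\sigma(s)\ge\frac32$, then (12) gives $Q(t,s)\le\Phi(t)\le Q_0(Ms,s)-\delta$.
* If $t$ is not blocked, $(s,t)\notin\mathcal N$ and $\sigma(s)<\frac32$, then (9) gives $Q(t,s)\le Q_0(Ms,s)-cd^2+o(1)$.

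In view of (14), in every case $Q(t,s)$ is eventually below $Q_\infty(Ms,s)$ by a fixed positive amount. Since $Q(Ms,s)\to Q_\infty(Ms,s)$, the model realizes $M$ on $C$ for large $n$. $\square$

### III.c: A Lower Bound

The passage from the final iterations to a whole basin can require nearly twice as many states.

**Theorem 3** *For every $p$ there are $\Phi$, $M$ and $C$ satisfying the assumptions of Theorem 2 for which every realization has at least $2p+1$ states.*

*Proof of Theorem 3:*

Let $\Theta=\mathbb R^p$, $\Phi(\theta)=-|\theta|^2/2$ and $C=\{|\theta|\le3\}$. Fix a unit vector $a$. Let $\omega$ be smooth with values in $[0,1]$, equal to $1$ near $a$ and supported in $\{|\theta-a|<\frac12\}$. Put $M\theta=(1-\omega(\theta))\theta/2$. The origin is admissible, and $|M\theta|\le|\theta|/2$, so the assumptions hold.

Let an $N$-state model realize $M$ on $C$. The left side of (2) is invertible at $s=0$ and at $s=2a$. So $G(0)$ and $G(a)$ both have rank $p$. At $s=a$, (2) gives

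$$G(0)^T\,\mathrm{diag}_z\big(1/g_z(0)\big)\,G(a)=0.$$

The two column spaces are thus orthogonal for a positive definite inner product. Both lie in the hyperplane of vectors with sum zero. Hence $N-1\ge2p$. $\square$

## IV. APPLICATIONS

### IV.a. Majorization and Proximal Algorithms

Suppose that the smooth map $M$ gives the unique maximizer of a surrogate $\Phi(t)-\Gamma(t,s)$, where $\Gamma\ge0$ and $\Gamma(s,s)=0$. Then $M$ strictly increases $\Phi$ away from its fixed points. Let $\hat\theta$ be a fixed point near which $\Phi$ and $\Gamma$ are analytic, with $\mathbf H>0$ and $\mathbf D=\nabla_t^2\Gamma(\hat\theta,\hat\theta)>0$. The implicit function theorem shows that $M$ is analytic there, with $\mathbf J=(\mathbf H+\mathbf D)^{-1}\mathbf D$. So $\hat\theta$ is admissible, and Theorem 2 applies if $\Phi$ is bounded above.

This covers gradient ascent $M\theta=\theta+\alpha\nabla\Phi(\theta)$ on $\mathbb R^p$, for analytic $\Phi$ with $-\alpha\nabla^2\Phi<\mathbf I$. It also covers EM algorithms themselves. For a $K$-component mixture fitted to $m$ observations, the usual missing data have $K^m$ states. Under the conditions above, $3p+12$ states give the same iterates for every $m$.

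Theorem 1 also bears on the choice of parameterization, which is made model by model in [10]. Take Gaussian missing data with mean $\eta(\theta)$ and identity covariance, so that $\kappa(a,b)=\frac12|a-b|^2$.

**Corollary 2** *Near an admissible fixed point there is an analytic parameterization $\eta$, unique up to a Euclidean isometry, in which $M$ is the proximal point algorithm:*

$$Ms=\operatorname*{argmax}_t\ \big\{\Phi(t)-\tfrac12|\eta(t)-\eta(s)|^2\big\}.$$

*With $\eta^i=\eta(\theta^i)$ and $\hat\eta=\eta(\hat\theta)$, the final iterations satisfy*

$$|\eta^{i+1}-\hat\eta|^2+|\eta^{i+1}-\eta^i|^2+2\big[\Phi(\hat\theta)-\Phi(\theta^{i+1})\big]\le|\eta^i-\hat\eta|^2.$$

*Proof:* The linear part of (5) forces $\mathbf V^T\mathbf V=\mathbf D$, which determines $\mathbf V$ up to an orthogonal factor. Theorem 1 gives existence and uniqueness. Near $\hat\eta$, $\Phi$ is concave as a function of $\eta$. The maximand is therefore strongly concave with modulus one. Comparing its values at $\eta^{i+1}$ and $\hat\eta$ gives the inequality. $\square$

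### IV.b. The One-Step-Late Algorithm for PET

Let the counts $\mathbf Y_d$ be independent Poisson variables with means $m_d(\theta)=\sum_bP_{d|b}\theta_b$, and let the penalty $P$ be analytic. Write $\tau_b(\theta)=\sum_d\mathbf Y_dP_{d|b}/m_d(\theta)$. The OSL iteration [9] is

$$(M\theta)_b=\frac{\theta_b\,\tau_b(\theta)}{\sum_dP_{d|b}+\partial_bP(\theta)}.$$

Let $\hat\theta$ be a strictly positive maximizer of $\Phi$, with $\mathbf H>0$ and all $\tau_b(\hat\theta)>0$. Differentiation gives

$$\mathbf J=\mathbf I-\mathbf W^{-1}\mathbf H,\qquad\mathbf W=\mathrm{diag}_b\big(\tau_b(\hat\theta)/\hat\theta_b\big).$$

Thus $\mathbf{HJ}$ is symmetric. Moreover $-\nabla^2L(\hat\theta)\hat\theta=\mathbf W\hat\theta$, so

$$\hat\theta^T\mathbf H\hat\theta=\hat\theta^T\mathbf W\hat\theta+\hat\theta^T\nabla^2P(\hat\theta)\hat\theta.$$

If the last term is positive, $\mathbf J$ has a negative eigenvalue. By Lemma 1, OSL then has no realization near $\hat\theta$.

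Halving the step removes this obstruction. Whenever the spectral radius of $\mathbf J$ is less than one, the map $\theta\mapsto\frac12(\theta+M\theta)$ has rate matrix $\frac12(\mathbf I+\mathbf J)$, whose eigenvalues lie in $(0,1)$. By Corollary 1, half-step OSL is, near $\hat\theta$, an exact penalized EM algorithm with one more latent state than there are pixels.

## V. CONCLUSION

For the iterations considered here, ascent and the spectral condition on the rate matrix characterize the exact EM algorithms. The number of latent states needed is $p+1$ in the final iterations. On compact subsets of the basins, the worst case lies between $2p+1$ and $3p+12$; we have not determined the leading constant.

These are representation theorems. The missing data are built from the iteration and do not make its steps cheaper to compute, and some states in Theorem 2 have extremely small probabilities. The results do not cover singular rate matrices, limits on the boundary or at saddle points, or iterations that are smooth but not analytic at the limit.

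## APPENDICES

### A. Absence of Resonances

**Lemma 2** *Let $\mathbf J=\mathrm{diag}(\mu_1,\ldots,\mu_p)$ with all $\mu_i\in(0,1)$. For each $k\ge2$, the operator (6) is invertible on homogeneous polynomial maps of degree $k$.*

*Proof:* For a multi-index $\alpha$ with $|\alpha|=k+1$, consider the maps with components $u_i=c_is^\alpha/s_i$ when $\alpha_i\ge1$, and $u_i=0$ otherwise. The space of degree $k$ maps is the direct sum of these subspaces. Below, indices range over the support of $\alpha$.

Since $\partial_iu_j=c_j(\alpha_i-\delta_{ij})s^\alpha/(s_is_j)$, the operator $\mathcal L$ preserves each subspace and acts by

$$c_i\ \mapsto\ d_ic_i+\frac{\alpha_i\mu^\alpha}{\mu_i}\sum_j\frac{1-\mu_j}{\mu_j}c_j,\qquad d_i=1-\frac{\mu^\alpha}{\mu_i^2}.$$

This is a diagonal matrix plus a matrix of rank one. Its determinant is

$$\prod_id_i+\sum_ir_i\prod_{j\ne i}d_j,\qquad r_i=\frac{\alpha_i\mu^\alpha(1-\mu_i)}{\mu_i^2}>0.$$

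It is positive if every $d_i>0$.

Otherwise, say $d_1\le0$. Since $|\alpha|\ge3$, this forces $\alpha_1=1$. Put $x=\mu^\alpha/\mu_1$, a product of at least two eigenvalues. Then $\mu_1\le x<\mu_j$ for each $j\ne1$, so $d_j>0$. Also $d_1+r_1=1-x$. The determinant divided by $\prod_{j\ne1}d_j$ therefore equals

$$1-x-\sum_{j\ne1}\alpha_j(1-\mu_j)\frac{x^2-\mu_1x}{\mu_j^2-\mu_1x}.$$

Each fraction is at most $x^2/\mu_j^2$, which is less than $x/\mu_j$. So the expression is strictly greater than

$$1-x-\sum_{j\ne1}\alpha_j(1-\mu_j)\frac{x}{\mu_j}.\tag{16}$$

Consider independent trials, $\alpha_j$ of them with success probability $\mu_j$, for each $j\ne1$. Then $1-x$ is the probability of at least one failure, and the sum in (16) is the probability of exactly one. Hence (16) is non-negative and the determinant is positive. $\square$

### B. Barrier Probabilities

We use a smooth interpolation of the iterated exponential, a classical object [11]. Choose a smooth $E$ on $[0,1]$ with $E'>0$, equal to $1+x$ near $0$ and to $e^x$ near $1$. Extend it to $[0,\infty)$ by $E(x+1)=\exp E(x)$. The extension is smooth and increases to infinity.

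**Lemma 3** *Let $v$ be smooth near a compact set, and put $\lambda_n=1/E(n+v)$ on that set. Fix $\delta>0$. As $n\to\infty$:*

1. *$\lambda_n\to0$ smoothly.*
2. *$\lambda_n(s)\ln(1/\lambda_n(t))\to0$ smoothly where $v(t)-v(s)\le1-\delta$.*
3. *$\lambda_n(s)\ln(1/\lambda_n(t))\to\infty$ uniformly where $v(t)-v(s)\ge1+\delta$.*

*Proof:* Fix $k\ge1$ and let $b(x)=\max_{0\le j\le k}|E^{(j)}(x)|$. The chain rule gives $b(x+1)\le c_kE(x+1)b(x)^k$. For $x\ge1$, the ratio $\rho=\ln b/\ln E\ge1$ therefore satisfies

$$\rho(x+1)\le1+\frac{\ln c_k+k\rho(x)\ln E(x)}{E(x)}.$$

Since $\ln E/E\to0$, it follows that $\rho(x)\to1$. Hence each derivative of $E$ is $O(E^2)$, and each derivative of $1/E$ is $O(E^{-1/2})$. This proves item 1.

Next, $\Delta(x)=E(x+\delta)-E(x)$ is positive and satisfies $\Delta(x+1)\ge e\,\Delta(x)$. Thus

$$\frac{\ln E(x+\delta)}{\ln E(x)}=e^{\Delta(x-2)}\to\infty.\tag{17}$$

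Put $x=n+v(s)$, so that the cost equals $E(n-1+v(t))/E(x)$. In item 2, the cost and its derivatives are $O\big(E(x-\delta)^2E(x)^{-1/2}\big)$. In item 3, the cost is at least $E(x+\delta)/E(x)$. Both items now follow from (17). $\square$
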